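# Exact location recovery from corrupted directions on general graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Location recovery asks for $n$ points in $\mathbb R^3$, up to translation and scale, from partly corrupted directions between the pairs joined in a graph. Existing guarantees for exact recovery need a graph rich in triangles or four-cycles. We show that, for independent random locations, connectivity alone suffices. On every graph of vertex connectivity at least $C\log^9 n$, one semidefinite program of polynomial size recovers all locations exactly, even if each direction is handed to an adversary with a small constant probability. No expansion and no short cycles are needed, and the statement fails if the connectivity is lowered to $o(\log n)$. If the adversary also chooses the edges, the program tolerates a fraction of order $\phi^2$ at every vertex, on every graph of conductance $\phi$ and minimum degree at least $C\phi^{-2}\log n$. Both results rest on an extension of Cheeger's inequality to the Laplacian of direction measurements.

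## 1 Introduction

Many inference problems in computer vision and robotics ask for a global structure from unreliable pairwise measurements. A central example is structure from motion. Once camera orientations are known, two overlapping images reveal the direction from one camera to the other, but not the distance. False image matches make some of these directions wrong, and repeated patterns in the scene can make the wrong directions agree with each other.

Given a graph $G=(V,E)$ and a unit vector $v_{ij}$ on each edge, one would like to solve

$$
\min_{x_1,\dots,x_n\in\mathbb R^3}\ \sum_{(i,j)\in E}\mathbf 1\big[\,x_i-x_j\text{ is not a positive multiple of }v_{ij}\,\big]. \tag{1}
$$

Without corruption this is a linear problem, and uniqueness is the subject of parallel rigidity (Whiteley, 1996; Özyeşil et al., 2015). With corruption, the standard convex methods are LUD (Özyeşil and Singer, 2015) and ShapeFit (Hand et al., 2018a).

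The table lists the known guarantees for Gaussian locations on an Erdős–Rényi graph with edge probability $q$, following Li et al. (2025).

| Method | Edge probability $q$ | Corrupted fraction per vertex |
|---|---|---|
| ShapeFit (Hand et al., 2018a) | $\Omega(\sqrt{\log n/n})$ | $O(q^4/\log^3 n)$ |
| LUD (Lerman et al., 2018) | $\Omega((\log n/n)^{1/3})$ | $O(q^{4/3}/\log^{9/2}n)$ |
| Cycle-Sync initialization (Li et al., 2025) | $\Omega(\sqrt{\log n/n})$ | $O(1/\sqrt{\log n})$ |

All three analyses rely on triangles, as does the direction refinement of Chen et al. (2026). The conditions for ShapeFit and LUD even require every two vertices to have common neighbors. For bipartite graphs, which arise when cameras and scene points are recovered together, Hand et al. (2018b) use four-cycles, and their guarantee needs the dimension to grow with $n$. Li et al. (2025) name sparse or structured graphs without suitable triangles as a limitation of their method.

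This leaves a basic question: *which graphs allow efficient exact recovery of locations from corrupted directions?* When edges report differences in a group, the minimum cut is a key parameter for recoverability (Chen et al., 2016). Directions behave differently. A long path carries no information about the relative position of its ends, and two cliques that share a vertex can be rescaled independently.

We show that polylogarithmic vertex connectivity suffices, at a constant corruption rate (Theorem 2). This determines the connectivity that guarantees recovery up to the power of the logarithm. We also treat adversarially chosen edges, in terms of conductance (Theorem 3). As a special case, the entries of the table become $q=\Omega(\log n/n)$ and a constant fraction, and the bipartite problem is solved in $\mathbb R^3$.

Our starting point is the work of Bello and Honorio (2019) on binary labels. They observe that the expected certificate of a semidefinite program (SDP) is an ordinary graph Laplacian after a change of sign at each vertex. Cheeger's inequality then supplies a spectral gap, and the matrix Bernstein inequality controls the noise. Related arguments appear in Abbe et al. (2014) and Bandeira et al. (2013). We find a counterpart for directions. The change of sign becomes a shift along a random line of $\mathbb R^4$ at each vertex. After the best such shifts, the direction Laplacian and the graph Laplacian agree up to a constant factor (Theorem 1). This remains true when sets of vertices are frozen into rigid bodies, which lets us pass from expanders to arbitrary highly connected graphs.

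Several other ingredients are borrowed. The projective view of parallel rigidity is classical (Whiteley, 1996). Our SDP is a lift in the style of Lovász and Schrijver (1991), with the outlier indicators of sum-of-squares robust estimation (Hopkins and Li, 2018; Kothari et al., 2018). Expander decomposition (Kannan et al., 2004) was combined with relative spectral bounds by Guruswami et al. (2023) to make an SDP exact. For uncorrupted distances, rigidity has been derived from connectivity (Lovász and Yemini, 1982) and related to expansion (Lew et al., 2025; Krivelevich et al., 2026).

## 2 Notation and Problem Formulation

The graph $G=(V,E)$ is simple and known, with $n$ vertices. It is fixed before the locations are drawn. The locations $t_1,\dots,t_n\in\mathbb R^3$ are independent and have atomless distributions, which may differ. We put

$$
\tau_i=\frac{(1,t_i)}{\sqrt{1+|t_i|^2}}\in\mathbb R^4\qquad\text{and assume}\qquad \mathbb E[\tau_i\tau_i^\top]\succeq\gamma I
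$$

for some $\gamma>0$. This says that no location is concentrated near a plane or near infinity. The algorithm is given $\gamma$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change between occurrences.

Each edge is *good* or *bad*. A good edge reports $v_{ij}=(t_i-t_j)/|t_i-t_j|$. The directions on bad edges are chosen by an adversary who knows the locations, the bad edges and the algorithm.

**Definition 1 (Corruption models).** Under *random corruption at rate $p$*, conditionally on the locations, the edges are bad independently, each with probability at most $p$. Under *adversarial corruption at rate $\rho$*, the adversary also chooses the bad edges, up to a fraction $\rho$ of the edges at each vertex.

A configuration $x\in(\mathbb R^3)^n$ *matches $t$ on* $S\subseteq V$ if there are $s\in\mathbb R$ and $z\in\mathbb R^3$ with $x_i=st_i+z$ for all $i\in S$. Such configurations form a linear subspace. Let $x^*$ be $t$ translated to have mean zero and scaled by a positive factor to have unit norm. The goal is to output $x^*$.

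As is customary in this literature, exactness refers to the optimal solution of a convex program, and solving an SDP of polynomial size counts as efficient. We do not analyze rounding errors.

We use the exterior product on $\mathbb R^4$, with standard basis $u_1,\dots,u_4$ and Euclidean norms. For a unit vector $\tau$, a vector $\theta$ and a bivector $\omega\in\Lambda^2\mathbb R^4$,

$$
|\tau\wedge\theta|=\operatorname{dist}(\theta,\mathbb R\tau),\qquad |\tau\wedge\omega|\le|\omega|,\qquad \sum_{k}|u_k\wedge\omega|^2=2|\omega|^2. \tag{2}
$$

For a linear map $F$ on $\mathbb R^4$ we write $\|F\|^2=\sum_k|F(u_k)|^2$. Thus $\mathbb E|F(\tau_i)|^2\ge\gamma\|F\|^2$.

## 3 On Exact Recovery of Locations

The method has two stages. An SDP determines $x^*$ up to sign, and a majority vote then determines the sign.

### 3.1 First Stage

We work with graphs in which a set of vertices may move as one rigid piece.

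**Definition 2 (Block graph).** A block graph $H$ is a connected weighted multigraph with at most $2n$ *nodes*, which are distinct subsets of $V$. A node with one vertex is a *point*, and a larger node is a *body*. Each edge $e$ of $H$ joins two nodes $a\ne b$, has weight $w_e>0$, and *carries* an edge $(i,j)$ of $G$ with $i\in a$ and $j\in b$. It is bad if $(i,j)$ is bad.

Let $d_a$ be the weighted degree of $a$, and let $D=\operatorname{diag}(d_a)$. Let $L_e$ be the matrix of the form $y\mapsto(y_a-y_b)^2$. Put $L=\sum_e w_eL_e$ and $L^{\rm bad}=\sum_{e\text{ bad}}w_eL_e$.

The *gap* $\lambda$ is the second smallest eigenvalue of $D^{-1/2}LD^{-1/2}$, so

$$
\lambda\,y^\top Dy\le y^\top Ly\qquad\text{whenever }\textstyle\sum_a d_ay_a=0. \tag{3}
$$

The volume of a set of nodes is the sum of their degrees. The *conductance* $\phi$ is the least ratio of the weight of a cut to the volume of its smaller side. Cheeger's inequality states that a cut of ratio at most $\sqrt{2\lambda}$ exists and can be found in polynomial time (see Chung, 1997). In particular, $\lambda\ge\phi^2/2$.

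**Definition 3 (Bipartite and spread).** $H$ is *bipartite* if the vertices of $G$ can be colored left and right so that each node has one color and each edge of $H$ joins nodes of different colors. $H$ is *$\beta$-spread* if, for every node $a$ and vertex $j$ with $a\ne\{j\}$, the edges at $a$ whose carried edge contains $j$ have total weight at most $\beta d_a$.

**Definition 4 (Direction Laplacian).** For $\theta=(\theta_a)$, with one vector $\theta_a\in\mathbb R^4$ per node, let

$$
\mathcal Q(\theta)=\sum_e w_e\,|\tau_i\wedge\tau_j\wedge(\theta_a-\theta_b)|^2,\qquad
\mathcal D(\theta)=\sum_e w_e\,|\theta_a-\theta_b|^2,\qquad
\|\theta\|^2=\sum_a d_a|\theta_a|^2 .
$$

Write $\theta'\sim\theta$ if $\theta'$ arises from $\theta$ by adding a common vector at all nodes and an arbitrary multiple of $\tau_i$ at each point $\{i\}$. Put $\mathcal D^*(\theta)=\min_{\theta'\sim\theta}\mathcal D(\theta')$.

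Each term of $\mathcal Q$ is invariant under $\sim$, so $\mathcal Q\le\mathcal D^*$.

To relate this to directions, let $x$ match $t$ on every body. Define $\theta_a(x)=(0,x_i)$ at a point $a=\{i\}$, and $\theta_a(x)=(-s,z)$ at a body on which $x_i=st_i+z$. The locations are almost surely distinct, so $\theta(x)$ is well defined and linear in $x$. For every $i\in a$ we have $\theta_a(x)-(0,x_i)\in\mathbb R\tau_i$. Two facts follow.

- **(F1)** The term of $e$ in $\mathcal Q(\theta(x))$ vanishes if $x_i-x_j$ is a multiple of $t_i-t_j$.
- **(F2)** If $\theta(x)\sim0$, then $x$ matches $t$ on the union of all nodes.

We need one algebraic lemma and one concentration bound. For $\psi\in\mathbb R^4$, let $J_\psi$ be the map $\sigma\mapsto\sigma\wedge\psi$, so that $\|J_\psi\|^2=3|\psi|^2$.

**Lemma 1.** Let $F,F':\mathbb R^4\to\Lambda^2\mathbb R^4$ be linear, and let $\psi,\psi'$ minimize $\|F-J_\psi\|$ and $\|F'-J_{\psi'}\|$. For an absolute constant $C_0$,

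$$
\|F-J_\psi\|^2+\|F'-J_{\psi'}\|^2+|\psi-\psi'|^2\le C_0\sum_{k,l}|u_k\wedge F(u_l)+u_l\wedge F'(u_k)|^2 .
$$

*Proof.* Both sides are nonnegative quadratic forms in $(F,F')$ on a fixed finite-dimensional space. It suffices to show that the left side vanishes when the right side does. In that case $\sigma\wedge F(\tau)+\tau\wedge F'(\sigma)=0$ for all $\sigma,\tau$.

Multiplying by $\tau$ gives $\sigma\wedge\tau\wedge F(\tau)=0$ for all $\sigma$, so $\tau\wedge F(\tau)=0$. Hence $F(u_k)=u_k\wedge y_k$ for some vectors $y_k$, and polarization gives $u_k\wedge u_l\wedge(y_l-y_k)=0$. Thus $y_k$ and $y_l$ agree outside coordinates $k$ and $l$.

Let $y$ have as its $h$-th coordinate the common $h$-th coordinate of the $y_k$ with $k\ne h$. Then $F=J_y$. It follows that $\tau\wedge(F'(\sigma)-\sigma\wedge y)=0$ for all $\tau$, so $F'=J_y$ by (2). ∎

**Lemma 2.** Let $\mathcal N$ be a positive definite quadratic form on a space of dimension at most $48n$. Let $X_1,X_2,\dots$ be finitely many independent random quadratic forms with $0\le X_k\le R\mathcal N$, and put $S=\sum_k\mathbb EX_k$. With probability at least $1-2n^{-6}$, at all vectors simultaneously,

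$$
\Big|\sum_kX_k-S\Big|\le\tfrac12S+70R\log n\cdot\mathcal N .
$$

*Proof.* The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centered symmetric $N\times N$ matrices $A_k$ with $\|A_k\|\le B$ and $\|\sum_k\mathbb EA_k^2\|\le\nu$. It bounds the probability that $\lambda_{\max}(\sum_kA_k)\ge r$ by $N\exp\big(-\frac{r^2/2}{\nu+Br/3}\big)$.

Choose coordinates in which $S+140R\log n\cdot\mathcal N$ is the identity. For $A_k=\pm(X_k-\mathbb EX_k)$ we may take $B=\nu=1/(140\log n)$. With $r=1/2$, each of the two tails is at most $48n\cdot n^{-15}\le n^{-6}$. ∎

Our first result reverses the inequality $\mathcal Q\le\mathcal D^*$.

**Theorem 1.** There are constants $c_1,C_1$ with the following property. Let $H$ be a fixed bipartite $\beta$-spread block graph with $\beta\log n\le c_1\lambda$. With probability $1-O(n^{-5})$,

$$
\mathcal D^*(\theta)\le C_1\,\mathcal Q(\theta)\qquad\text{for all }\theta .
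$$

*Proof.* Put $\eta=\beta\log n$, so that $\eta\le2c_1$. On each edge, $a,i$ denote the left node and vertex, and $b,j$ the right ones. Then

$$
\mathcal Q(\theta)=\sum_e w_e\,|\tau_j\wedge\tau_i\wedge\theta_a+\tau_i\wedge\tau_j\wedge\theta_b|^2 .
$$

For a right point $b$, apply Lemma 2 to $\sum_{e\ni b}w_e\tau_i\tau_i^\top$, grouping the terms by $i$. Each group has weight at most $\beta d_b$, so the sum is at least $(\gamma/4)d_bI$ if $c_1$ is small. By (2), for every right point $b$,

$$
\sum_{e\ni b}w_e|\tau_i\wedge\omega|^2\ge\frac\gamma2\,d_b|\omega|^2\qquad\text{for all }\omega\in\Lambda^2\mathbb R^4. \tag{4}
$$

We will apply Lemma 2 twice more, so the total failure probability is $O(n^{-5})$.

**Averaging over the right locations.** Condition on the left locations. For a right body put $F_b=J_{\theta_b}$. For a right point $b$ and $\sigma\in\mathbb R^4$, let $F_b(\sigma)$ be the least-norm minimizer over $\omega\in\Lambda^2\mathbb R^4$ of

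$$
\sum_{e\ni b}w_e|\sigma\wedge\tau_i\wedge\theta_a+\tau_i\wedge\omega|^2 .
$$

In both cases $F_b(\sigma)$ is bilinear in $(\sigma,\theta)$ and does not involve the right locations. For a right vertex $j$ define

$$
X_j(\sigma,\theta)=\sum_{e\text{ with right vertex }j}w_e|\sigma\wedge\tau_i\wedge\theta_a+\tau_i\wedge F_b(\sigma)|^2 .
$$

The choice $\omega=\tau_j\wedge\theta_b$ shows that $\mathcal Q(\theta)\ge\sum_jX_j(\tau_j,\theta)$. The choice $\omega=0$, together with the spread condition, shows that $X_j(\sigma,\theta)\le2\beta\|\theta\|^2$ for unit $\sigma$.

The forms $X_j(\tau_j,\cdot)$ are independent, with means at least $\gamma\sum_kX_j(u_k,\cdot)$. Lemma 2 gives, for all $\theta$,

$$
\mathcal Q_1:=\sum_e w_e\sum_k|u_k\wedge\tau_i\wedge\theta_a+\tau_i\wedge F_b(u_k)|^2\le C\big(\mathcal Q(\theta)+\eta\|\theta\|^2\big). \tag{5}
$$

A least-squares fit is no longer than the vector being fitted. By (4), every right point therefore satisfies $\frac\gamma2d_b|F_b(u_k)|^2\le\sum_{e\ni b}w_e|\theta_a|^2$. Summing, and including the bodies,

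$$
\sum_{b\text{ right}}d_b\|F_b\|^2\le C\|\theta\|^2. \tag{6}
$$

**Averaging over the left locations.** For this step, regard the right maps $F_b$ and the left vectors $\theta_a$ as free variables. Their space has dimension at most $48n$. Give it the form

$$
\mathcal N=\sum_{a\text{ left}}d_a|\theta_a|^2+\sum_{b\text{ right}}d_b\|F_b\|^2 .
$$

For a left body put $F_a=J_{\theta_a}$. For a left point, let $F_a(\sigma)$ be the minimizer over $\omega$ of $\sum_{e\ni a}w_e\sum_k|u_k\wedge\omega+\sigma\wedge F_b(u_k)|^2$. It is bilinear in $\sigma$ and the free variables, with nonrandom coefficients. For a left vertex $i$ define

$$
X_i(\sigma)=\sum_{e\text{ with left vertex }i}w_e\sum_k|u_k\wedge F_a(\sigma)+\sigma\wedge F_b(u_k)|^2 .
$$

As before, $\mathcal Q_1\ge\sum_iX_i(\tau_i)$. The forms $X_i(\tau_i)$ are independent, are at most $4\beta\mathcal N$, and have means at least $\gamma\sum_lX_i(u_l)$.

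The conclusion of Lemma 2 holds for all values of the free variables. We may therefore substitute the maps $F_b$ of the previous step. With (5) and (6), this gives

$$
\mathcal Q_2:=\sum_e w_e\sum_{k,l}|u_k\wedge F_a(u_l)+u_l\wedge F_b(u_k)|^2\le C\big(\mathcal Q(\theta)+\eta\|\theta\|^2\big). \tag{7}
$$

**Choosing the shifts.** At each node let $\psi_a$ minimize $\|F_a-J_{\psi_a}\|$. At a body, $\psi_a=\theta_a$. Lemma 1 and the triangle inequality yield

$$
\mathcal D(\psi)+\sum_e w_e\|F_b-J_{\psi_a}\|^2\le C\mathcal Q_2. \tag{8}
$$

Put $r_a=|\tau_i\wedge(\theta_a-\psi_a)|$ at a point $a=\{i\}$, and $r_a=0$ at a body. On every edge,

$$
u_k\wedge\tau_i\wedge(\theta_a-\psi_a)=\big[u_k\wedge\tau_i\wedge\theta_a+\tau_i\wedge F_b(u_k)\big]-\tau_i\wedge(F_b-J_{\psi_a})(u_k).
$$

By (2) and (8), we obtain $\sum_{a\text{ left}}d_ar_a^2\le C(\mathcal Q_1+\mathcal Q_2)$.

For the right points, write $\theta_b-\psi_b=(\theta_b-\theta_a)+(\theta_a-\psi_a)+(\psi_a-\psi_b)$ and multiply by $\tau_i\wedge\tau_j$. Inequality (4) gives

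$$
\frac\gamma2\sum_{b\text{ right}}d_br_b^2\le3\Big(\mathcal Q(\theta)+\sum_{a\text{ left}}d_ar_a^2+\mathcal D(\psi)\Big).
$$

By (2), there is $\theta'\sim\theta$ with $|\theta'_a-\psi_a|=r_a$ at every node. It satisfies $\mathcal D(\theta')\le3\mathcal D(\psi)+3\sum_ad_ar_a^2$. Combining these bounds,

$$
\mathcal D^*(\theta)\le C\big(\mathcal Q(\theta)+\eta\|\theta\|^2\big)\qquad\text{for all }\theta. \tag{9}
$$

**Removing the error term.** Both $\mathcal D^*$ and $\mathcal Q$ are invariant under $\sim$. We may thus assume that $\mathcal D(\theta)=\mathcal D^*(\theta)$ and $\sum_ad_a\theta_a=0$. By (3), $\eta\|\theta\|^2\le c_1\mathcal D^*(\theta)$. For small $c_1$, this term is absorbed by the left side of (9). ∎

**Remark 1.** With Cheeger's inequality, Theorem 1 gives

$$
\mathcal Q(\theta)\ge\frac{\phi^2}{2C_1}\min_{\theta'\sim\theta}\|\theta'\|^2 .
$$

This is the counterpart of Theorem 1 of Bello and Honorio (2019). We will mainly use the stronger comparison with $\mathcal D^*$, because its constant does not deteriorate with $\phi$.

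We now relax (1). The program is specified by block graphs $H_1,\dots,H_T$ and positive semidefinite matrices $M_1,\dots,M_T$ indexed by their nodes. For an edge $e$ carrying $(i,j)$, let $R_e$ be the matrix of the form $x\mapsto|v_{ij}\times(x_i-x_j)|^2$. The variables are symmetric $3n\times3n$ matrices:

$$
\begin{aligned}
\min_{Y,Z}\quad&\sum_{r=1}^T\sum_{e\in H_r}\langle R_e,\,Y-Z_{r,e}\rangle\\
\text{subject to}\quad&\operatorname{tr}Y=1,\qquad Y(\mathbf 1\otimes I_3)=0,\qquad 0\preceq Z_{r,e}\preceq Y,\\
&\sum_{e\in H_r}w_e\,L_e\otimes Z_{r,e}\preceq M_r\otimes Y\qquad(r=1,\dots,T).
\end{aligned} \tag{10}
$$

The intended solution is $Y=x^*x^{*\top}$, with $Z_{r,e}=Y$ on bad edges and $Z_{r,e}=0$ on good edges. If $L^{\rm bad}\preceq M_r$ in each $H_r$, this solution is feasible. It has value zero, so it is optimal.

**Definition 5 (Certificate).** A matrix $M\succeq0$ *certifies* $H$ if:

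1. $L^{\rm bad}\preceq M$;
2. $\min_{\theta'\sim\theta}\sum_{a,b}M_{ab}\langle\theta'_a,\theta'_b\rangle\le\frac13\mathcal Q(\theta)$ for all $\theta$;
3. $\mathcal Q(\theta)=0$ implies $\theta\sim0$.

**Lemma 3.** Let $(Y,Z)$ be feasible for (10) with value zero, and suppose that $M_r$ certifies $H_r$. If every $x\in\operatorname{range}(Y)$ matches $t$ on each body of $H_r$, then every such $x$ matches $t$ on the union of the nodes of $H_r$.

*Proof.* Drop the index $r$. For $x\in\operatorname{range}(Y)$, let $\theta'(x)\sim\theta(x)$ attain the minimum in condition 2. This is a least-squares problem, so $\theta'(x)$ can be chosen linear in $x$. Consider the quadratic forms

$$
q_e(x)=|\tau_i\wedge\tau_j\wedge(\theta'_a-\theta'_b)|^2,\qquad
\delta_e(x)=|\theta'_a-\theta'_b|^2,\qquad
\mu(x)=\sum_{a,b}M_{ab}\langle\theta'_a,\theta'_b\rangle ,
$$

and put $q=\sum_ew_eq_e$. Then $q(x)=\mathcal Q(\theta(x))$, $q_e\le\delta_e$ and $\mu\le q/3$.

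For a form $f$ and a matrix $A=\sum_kz_kz_k^\top$ with range in $\operatorname{range}(Y)$, write $f[A]=\sum_kf(z_k)$. This is linear in $A$, and it applies to $Y$, $Z_e$ and $Y-Z_e$.

Since the objective is zero, the range of $Y-Z_e$ lies in $\ker R_e$. On a good edge, (F1) therefore gives $q_e[Y]=q_e[Z_e]$. Hence

$$
q[Y]\le\sum_{e\text{ bad}}w_e\,\delta_e[Y]+\sum_ew_e\,\delta_e[Z_e]. \tag{11}
$$

The first sum is at most $\mu[Y]$ by condition 1.

For the second sum, let $\Phi_k$ be a matrix sending $x$ to the vector of $k$-th coordinates of the $\theta'_a(x)$. Evaluate the last constraint of (10) at $\operatorname{vec}(\Phi_k)$, using

$$
\operatorname{vec}(\Phi)^\top(A\otimes B)\operatorname{vec}(\Phi)=\operatorname{tr}(A\Phi B\Phi^\top)
$$

for row-wise vectorization. Summing over $k$ gives $\sum_ew_e\delta_e[Z_e]\le\mu[Y]$.

Thus $q[Y]\le2\mu[Y]\le\frac23q[Y]$, so $q$ vanishes on $\operatorname{range}(Y)$. Condition 3 and (F2) finish the proof. ∎

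Lemma 3 merges rigid pieces into a larger one. The next lemma shows that vertex connectivity always provides a block graph for the next merge.

Fix an integer $m>16$. Call a set *large* if it has at least $m^2$ vertices. Call a partition of $V$ *admissible* if each part is a singleton or is large.

**Lemma 4.** Let $G$ be $16m^3$-vertex-connected, and let $\mathcal P$ be an admissible partition with at least two parts. From $G$ and $\mathcal P$ one can compute in polynomial time a block graph $H$ whose bodies are large parts of $\mathcal P$, and which is of one of two types:

- **(a)** one large part and one singleton part, joined by $m^2$ edges of weight one that carry distinct edges of $G$;
- **(b)** bipartite and $(32/m)$-spread, with gap at least $\lambda_0=1/(1152\log_2^2n)$.

Moreover, at least two parts are nodes of $H$, and the union of the parts that are nodes is large.

*Proof.* If some singleton has $m^2$ neighbors in one large part, we have type (a). Assume that none does.

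**Selecting edges.** Every large part $B$ has a large complement. Otherwise the complement would consist of singletons, each with at least $16m^3-m^2\ge m^2$ neighbors in $B$.

There is then a matching of size $m^2$ between $B$ and its complement. If there were none, König's theorem would cover the cut with fewer than $m^2$ vertices, and deleting them would disconnect $G$.

Each large part selects such a matching and gives its edges weight $1/m^2$. Each singleton selects $16m^3$ incident edges and gives them weight $1/(16m^3)$. View each selection as an arc leaving the part that made it. The total weight is $W=|\mathcal P|$.

Call a vertex of a large part a *hub* if the arcs entering it weigh at least $1/m$. Form a multigraph $H_0$ whose nodes are the parts and the hubs, with each hub as a point. Attach the tail of each arc to its part. Attach the head to its own node if it is a hub, and to its part otherwise. The degree $d_a^0$ in $H_0$ is at least $1$ for a part and at least $1/m$ for a hub.

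We bound the weight of the arcs at a node $a\ne\{j\}$ that contain the vertex $j$.

- At a hub there is at most one such arc, of weight at most $1/m^2\le d_a^0/m$.
- At a singleton there are at most two, of total weight at most $2/m^2$.
- At a large part, the outgoing arcs contribute at most $1/m^2$. If $j\in a$, the incoming arcs contribute less than $1/m$, because hubs have their own nodes. If $j$ lies in another large part, they contribute at most $1/m^2$. If $j$ is a singleton, they contribute at most $m^2/(16m^3)$.

In all cases the weight is at most $(2/m)d_a^0$.

**Extracting an expander.** Color the parts greedily so that arcs of weight at least $W/2$ join different colors. Discard the other arcs. Each hub takes the color of its part. Then apply the following rules as long as possible, giving priority to the first.

1. Delete a node whose current degree is below $d_a^0/16$.
2. If a component has gap below $\lambda_0$, delete the edges of a cut of ratio at most $\sqrt{2\lambda_0}$.

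The first rule removes weight at most $\sum_ad_a^0/16=W/8$.

For the second rule, charge $\sqrt{2\lambda_0}\,d_a^0$ to each node $a$ on the smaller side. Each charge at least halves the volume of the component of $a$. At the time of a charge, that volume lies between $1/(16m)\ge1/n$ and $2n$. So each node is charged at most $3\log_2n$ times. The second rule therefore removes weight at most $6W\sqrt{2\lambda_0}\log_2n=W/4$.

Some edge survives. Its component $H$ is of type (b), because every node has kept a sixteenth of its degree.

**Counting parts.** Suppose that $H$ contains a hub. The hub has degree at least $1/(16m)>1/m^2$ and receives at most one arc from each part. So at least two parts are nodes of $H$. If none of the parts in $H$ is large, all arcs into the hub weigh $1/(16m^3)$, and at least $m^2$ singletons are nodes.

Suppose that $H$ contains no hub. Then all its nodes are parts, and there are at least two. If none is large, each node has degree at least $1/16$, to which each neighbor contributes at most $2/(16m^3)$. So there are at least $m^3/2\ge m^2$ nodes. ∎

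We can now state the main result.

**Theorem 2.** There are constants $C,p_0>0$ such that the following holds. Let $G$ be any graph of vertex connectivity at least $C\log^9n$, under random corruption at rate $p\le p_0$. From $G$ alone one can compute, in polynomial time, block graphs and matrices defining an instance of (10) of polynomial size. With probability $1-O(n^{-4})$, for all choices of directions on the bad edges, every optimal solution has $Y=x^*x^{*\top}$.

*Proof.* Enlarge $C_1$ so that $C_1\ge2/\gamma$. Put $\varepsilon=1/(3C_1)$ and $p_0=\varepsilon/2$. Take $m=\lceil C_2\log^3n\rceil$ for a large constant $C_2$. Take $C$ large enough that $G$ is $16m^3$-vertex-connected.

Start from the partition into singletons. In round $r$, obtain $H_r$ from Lemma 4 and merge the parts that are nodes of $H_r$. The partition stays admissible, and after $T\le n-1$ rounds it is $\{V\}$. Let $M_r$ be $\varepsilon$ times the Laplacian of $H_r$.

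This construction uses neither the locations nor the observations. We show that each $M_r$ certifies $H_r$ with probability $1-O(n^{-5})$.

**Conditions 2 and 3.** Both follow from $\mathcal D^*\le C_1\mathcal Q$, since $H_r$ is connected. For type (b), this inequality is Theorem 1, whose hypothesis holds when $C_2$ is large.

For type (a), let the nodes be $B$ and $\{j\}$, and put $\omega=\tau_j\wedge(\theta_B-\theta_{\{j\}})$. Then $\mathcal D^*(\theta)=m^2|\omega|^2$. The argument for (4), applied to the $m^2$ distinct neighbors of $j$, gives $\mathcal Q(\theta)\ge\frac\gamma2m^2|\omega|^2$.

**Condition 1.** Condition on the locations. For type (a), Lemma 2 in dimension one bounds the number of bad edges by $\frac32pm^2+70\log n\le\varepsilon m^2$.

For type (b), put $\beta=32/m$ and group the edges of $H_r$ by the edge of $G$ that they carry. The groups are bad independently. By the spread condition, each group has weight at most $\beta d_a$ at each node $a$, so its Laplacian is at most $2\beta D$. Lemma 2 gives

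$$
L^{\rm bad}\preceq\tfrac32pL+140\beta\log n\cdot D .
$$

Both Laplacian forms are unchanged by adding a constant to their argument. So (3) yields

$$
L^{\rm bad}\preceq\Big(\frac{3\varepsilon}4+\frac{140\beta\log n}{\lambda_0}\Big)L\preceq\varepsilon L
$$

when $C_2$ is large.

**Conclusion.** By a union bound, all rounds are certified with probability $1-O(n^{-4})$. The intended solution is then feasible, so every optimal solution $(Y,Z)$ has value zero.

Every configuration matches $t$ on singletons. By Lemma 3 and induction on $r$, every $x\in\operatorname{range}(Y)$ matches $t$ on each part of the partition after round $r$. In the end, $x$ matches $t$ on $V$. It also has mean zero, so it is a multiple of $x^*$. The trace constraint gives $Y=x^*x^{*\top}$. ∎

Connectivity cannot protect against an adversary who chooses the edges. Two cliques joined by a perfect matching are highly connected, yet one bad edge per vertex hides their relative position. In that model we use conductance.

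**Theorem 3.** There are constants $c,C>0$ such that the following holds. Let $G$ have conductance $\phi>0$ and minimum degree at least $C\phi^{-2}\log n$, and let $\rho\le c\phi^2$. Consider (10) with $T=1$, $H_1=G$ and $M_1=2\rho D$, where all nodes are points and all weights are one. With probability $1-O(n^{-5})$ over the locations, for every adversarial corruption at rate $\rho$, every optimal solution has $Y=x^*x^{*\top}$.

*Proof.* Condition 1 follows from $(y_i-y_j)^2\le2y_i^2+2y_j^2$.

For the analysis only, let $G'$ consist of the edges of a maximum cut of $G$. It contains at least half the edges of every cut of $G$. Otherwise, switching the colors on one side of that cut would enlarge $G'$. Thus $G'$ has degrees $d_i'\ge d_i/2$, conductance at least $\phi/2$, and gap at least $\phi^2/8$. It is bipartite and $(2/\min_id_i)$-spread, so Theorem 1 applies to it.

Given $\theta$, choose $\theta'\sim\theta$ that minimizes $\mathcal D$ on $G'$ and satisfies $\sum_id_i'\theta_i'=0$. By (3) and Theorem 1,

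$$
2\rho\sum_id_i|\theta_i'|^2\le4\rho\sum_id_i'|\theta_i'|^2\le\frac{32\rho C_1}{\phi^2}\,\mathcal Q_{G'}(\theta)\le\frac13\,\mathcal Q_G(\theta)
$$

for $c=1/(96C_1)$. This is condition 2. Condition 3 follows from Theorem 1 and $\mathcal Q_{G'}\le\mathcal Q_G$. One application of Lemma 3 completes the proof as before. ∎

### 3.2 Second Stage

A unit top eigenvector $x$ of $Y$ is $x^*$ or $-x^*$. The first stage used each observation only as a line, and we now use its orientation. Output $x$ if $\langle v_{ij},x_i-x_j\rangle>0$ on more than half the edges, and output $-x$ otherwise.

**Theorem 4.** In the setting of Theorem 2 or Theorem 3, the two stages output $x^*$ with probability $1-O(n^{-4})$.

The proofs of Theorem 4 and of the statements below are in Appendix A.

## 4 Examples of Graphs for Exact Recovery

Standard Gaussian locations satisfy our assumption with $\gamma=1/8$, so for them all constants are absolute. Our first example consists of very poor expanders.

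**Corollary 1 (Rings and chains).** Let $\kappa\ge C\log^9n$. Exact recovery under random corruption at rate $p_0$ succeeds with high probability on:

- the ring in which each vertex is joined to its $\kappa<n/2$ nearest vertices on each side;
- any chain of cliques of size greater than $\kappa$ in which consecutive cliques are joined by a matching of size $\kappa$.

For polylogarithmic $\kappa$, these graphs can have diameter $n/\operatorname{polylog}n$. In the chain, no edge between two cliques lies in a triangle. Bello and Honorio (2019) handle poor expanders by adding random edges. Here no edges are added.

The next example allows the graph to depend on a coarse version of the geometry.

**Corollary 2 (Smoothed locations).** Fix $\sigma>0$. Let an adversary choose points $z_i$ in the unit ball together with the graph $G$. Let $t_i=z_i+\sigma g_i$, with independent standard Gaussian vectors $g_i$. Then Theorems 2–4 hold with constants depending only on $\sigma$.

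We next return to the two models studied by Hand et al. (2018a, 2018b).

**Corollary 3 (Random and bipartite random graphs).** Keep each edge of a complete graph, or of a complete bipartite graph, independently with probability $q$. Suppose that every expected degree is at least $C\log n$, and that the locations are standard Gaussian in $\mathbb R^3$. With high probability, exact recovery succeeds for every adversarial corruption at a sufficiently small absolute rate.

Finally, the form of the hypothesis in Theorem 2 is forced, up to the power of the logarithm and the value of $p_0$.

**Proposition 1 (Limits).** Let the locations be standard Gaussian.

1. For fixed $p\in(0,1)$ and even $2\le\kappa\le\log n/(2\log(1/p))$, there is a $\kappa$-vertex-connected graph on which, under random corruption at rate $p$, every estimator fails with probability $1-o(1)$.
2. There are graphs of edge connectivity $\Omega(n)$ on which every estimator fails almost surely, even without corruption.
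3. At $p=1/2$, on any graph with $n\ge3$, the adversary can hold every estimator to success probability at most $1/2$.

## 5 Concluding Remarks

We showed that polylogarithmic vertex connectivity suffices for exact location recovery at a constant corruption rate. The proof compares the direction Laplacian with the graph Laplacian and applies this comparison along a hierarchy of rigid bodies. The hierarchy depends only on the graph, so one SDP enforces all its levels at once.

Two quantitative gaps remain. The connectivity needed lies between $\log n$ and $\log^9n$, and our rate $p_0$ is a small constant, while the upper limit is $1/2$. We have not treated noise on the good edges, or graphs chosen after the exact locations are seen.

## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 4

Every good edge votes for the correct sign, so it suffices that fewer than half the edges are bad. In Theorem 3 this holds because $\rho<1/2$. In Theorem 2 we have $p\le1/4$ and $|E|\ge n$, so Hoeffding's inequality bounds the failure probability by $e^{-n/8}$. ∎

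### A.2 Proof of Corollary 1

The ring is $2\kappa$-vertex-connected (Harary, 1962). In the chain, deleting fewer than $\kappa$ vertices leaves each clique nonempty and leaves an edge of each matching. So the chain is $\kappa$-vertex-connected. Theorems 2 and 4 apply to both graphs. ∎

### A.3 Proof of Corollary 2

Let $\tau$ be the unit vector associated with $z+\sigma g$. The quantity $\mathbb E\langle y,\tau\rangle^2$ is continuous in $(y,z)$. It is positive on the compact set $\{|y|=1,\ |z|\le1\}$, because a Gaussian gives no mass to a plane. Its minimum is a valid $\gamma$.

For a standard Gaussian, $\mathbb E[\tau\tau^\top]$ is diagonal by symmetry. Its first entry is at least $1/4$ by Jensen's inequality. Each other entry equals $\frac13\mathbb E\frac{|g|^2}{1+|g|^2}\ge\frac16\mathbb P(|g|^2\ge1)>\frac18$. ∎

### A.4 Proof of Corollary 3

Let $\bar D=\mathbb ED$ and $\bar L=\mathbb EL$, and let $\delta\ge C\log n$ be the least expected degree. Each possible edge has $L_e\preceq(2/\delta)\bar D$. By Lemma 2, with high probability,

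$$
L\succeq\tfrac12\bar L-\tfrac14\bar D\qquad\text{and}\qquad\tfrac14\bar D\preceq D\preceq2\bar D .
$$

Complete and complete bipartite graphs have gap at least $1$. Let $y$ be the indicator of a set $S$ minus its $\bar D$-weighted mean. The number of edges leaving $S$ is $y^\top Ly\ge\frac14y^\top\bar Dy$. This is at least one eighth of the smaller expected volume of the two sides, hence at least one sixteenth of the smaller actual volume. Thus $\phi\ge1/16$, and the minimum degree is at least $\delta/4$. Theorems 3 and 4 apply conditionally on $G$. ∎

### A.5 Proof of Proposition 1

For the first claim, take the $\kappa$-regular ring, which is $\kappa$-vertex-connected. Let each edge be bad with probability $p$, independently of the locations, and let every bad edge report a fixed vector.

The graph has an independent set of size at least $n/(\kappa+1)$. Each of its vertices has only bad edges with probability $p^\kappa\ge n^{-1/2}$, independently of the others. So such a vertex $j$ exists with probability $1-o(1)$. Given the bad edges and all other locations, the observations do not depend on $t_j$. Any output is correct for at most one value of $t_j$, which has probability zero.

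For the second claim, take two cliques of nearly equal size that share one vertex. Dilating one clique about that vertex changes no observation. The dilation factor has a continuous conditional distribution, so it cannot be recovered.

For the third claim, draw an independent copy $t'$ of the locations. Let each edge be bad with probability $1/2$, and let bad edges report the directions of $t'$. Given the observations, $t$ and $t'$ are exchangeable. Almost surely they are not related by a translation and scaling, so no output is correct for both. ∎
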